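\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{Single-index mean regression with dependently censored responses: generic identification and nearly root-$n$ estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-index model for the conditional mean of a lifetime that is dependent on its censoring time. The copula is smooth but otherwise unknown, there is no exclusion restriction, and both margins are nonparametric apart from the restriction on the mean. For $d\ge2$ continuous covariates, an infinitely smooth copula and suitable tail conditions, we show that this restriction generically identifies the index, the link and the whole conditional law of the lifetime. Here ``generically'' means after almost every one of an explicit family of arbitrarily small $C^r$ perturbations, which preserve the regression function and the copula. For the mean restricted to a finite horizon and a covariate-free copula that is smooth up to its upper edges, three covariates suffice even if the copula is no smoother than the margins. If this copula is smooth enough, the observed densities have more than $d+1$ derivatives and a nondegeneracy condition holds, then the index and the marginal survival function are generically estimable at rate $n^{-1/2+\eta}$, for any prescribed $\eta>0$. An example shows that the exceptional set cannot be removed.
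\end{abstract}

\section{Introduction}

The single-index model describes the regression function of a response $Y$ on $X\in\R^d$ by
\[
E[Y\mid X=x]=f(\theta_0'x),
\]
with $f$ and $\theta_0$ unknown. It leaves all other features of the conditional law free, and its usual purpose is to reduce the dimension of a smoothing problem (H\"ardle and Stoker, 1989, Ichimura, 1993). When $Y$ is a lifetime censored by a variable $C$, the data are independent copies of
\[
X,\qquad T=Y\wedge C,\qquad \delta=\mathbf 1_{Y\le C}.
\]
Lopez (2008) estimated $\theta_0$ at rate $n^{-1/2}$ from such data, using Kaplan--Meier weights or synthetic responses. His identifiability assumptions, due to Stute (1993), include the independence of $Y$ and $C$. Lopez, Patilea and Van Keilegom (2013) require independence given a scalar function of $X$. Without some assumption the law of $Y$ is not identified (Tsiatis, 1975).

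Work on dependent censoring has followed three main routes to point identification. The first restricts the copula of $(Y,C)$. It is known in Zheng and Klein (1995), and parametric in Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024), who also model both margins. The second leaves the dependence nonparametric, but imposes transformation or accelerated failure time models on both latent times, with errors independent of $X$ (Heckman and Honor\'e, 1989, Lee, 2006, Lee and Lewbel, 2013). The third excludes some covariates from one margin. This identifies Archimedean copulas (Hiabu, Lo and Wilke, 2025, Tedesco, 2026) and, for a general copula, ratios of covariate effects (Shih, Lo and Wilke, 2026). With no restriction on the censoring, Willems, Beyhum and Van Keilegom (2025) obtain bounds. The method closest to ours is that of Lo and Wilke (2024). They leave the law of $C$ free, and determine the parameter of an Archimedean copula from a model for the law of $Y$.

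In this paper we show that the restriction on the mean can itself replace independence. Each candidate copula turns the observable law into a candidate regression function, and we prove that, generically, no wrong candidate is of single-index form. To our knowledge, point identification with a nonparametric copula has not previously been obtained from a restriction on the mean alone. There are three main results.
\begin{itemize}
\item For infinitely smooth copulas, which may depend on all the covariates, and under tail conditions, $\theta_0$, $f$ and the conditional law of $Y$ are generically identified (Theorem \ref{thm:id}).
\item For the mean of $Y$ truncated at a finite horizon, let the observed densities be $C^r$. Let the inverse probability weight defined by the copula be $C^s$, with $s\ge r\ge2$, and depend on $k$ unknown linear combinations of the covariates. If $(k+2)r<sd$, identification is generic and H\"older stable (Theorem \ref{thm:stab}). For $k=0$ and $s=r$ the condition is $d\ge3$: there must be more covariates than a copula has arguments.
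\item In the same setting, if $r>d+1$, a minimum-distance estimator generically converges at a polynomial rate. For large $s$, under a nondegeneracy condition, the rate is $n^{-1/2+\eta}$ for the index and the marginal survival function, and within $n^\eta$ of the univariate rate for the regression function (Theorem \ref{thm:rate}).
\end{itemize}

The information comes from the way the shape of the law of $Y$ changes while its mean stays fixed. When the whole law of $Y$ depends on $X$ only through the index, as in a Cox model, the link need not be identified (Proposition \ref{prop:no}). So the results cannot hold at every law. Our rates are pointwise in the law, and we do not obtain a limit distribution.

Our notion of genericity is modelled on prevalence (Hunt, Sauer and Yorke, 1992). The use of covering numbers and the Borel--Cantelli lemma to obtain a H\"older inverse comes from Hunt and Kaloshin (1999). In econometrics, genericity arguments have been used to support completeness conditions (Chen, Chernozhukov, Lee and Newey, 2014, Andrews, 2017).

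Section \ref{sec:model} gives the models, the perturbations and the estimator. Identification is proved in Section \ref{sec:id} and rates in Section \ref{sec:rate}. Section \ref{sec:ex} contains two examples, and Section \ref{sec:app} the technical lemmas.

\section{Model assumptions and methodology}\label{sec:model}

Let $X$ have a continuous positive density $q$ on $\cX=[0,1]^d$, $d\ge2$. The variables $Y$ and $C$ are positive and finite. We write $S(t|x)$, $G(t|x)$ and $H(t|x)$ for the conditional \emph{survival} functions of $Y$, $C$ and $T$, and suppose that $Y$ has a conditional density $p(t|x)$ for every $x$. A \emph{structure} is a law of $(X,Y,C)$, and its \emph{observable law} is that of $(X,T,\delta)$.

The horizon $\tau$ is either infinite or finite, and in the second case we rescale time so that $\tau=1$. The regression model is
\begin{equation}\label{sim}
m(x):=E[Y\wedge\tau\mid X=x]=\int_0^\tau S(t|x)\,dt=f(\theta_0'x),\qquad m\text{ not constant}.
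\end{equation}
Here $\theta_0\in\Theta$, a compact set of vectors with first component $\theta^{(1)}=1$. A nonconstant continuous $m$ determines $\theta_0$, since a function of each of two non-proportional linear forms is locally constant.

An integer $r\ge2$ is fixed throughout. The $C^r$ norm is the largest supremum norm of the derivatives of order at most $r$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the structure and on the classes considered, but not on their individual members or on $n$.

\subsection{The censoring mechanism}

\textbf{The untruncated mean.} For $\tau=\infty$ we use the following assumption.

\begin{assum}\label{as:inf}
(i) $\PP(Y>y,C>c\mid X=x)=K_x(S(y|x),G(c|x))$ for copulas $K_x$, and $S$ and $G$ are continuous in $(t,x)$.

(ii) With $\sigma(y)=1/(1+e^{-y})$, each derivative of $(y,z,x)\mapsto K_x(\sigma(y),\sigma(z))$ exists and is bounded on $\R^2\times\cX$. For some $L\ge1$,
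\[
\partial_u\partial_vK_x(u,v)\ge L^{-1}\{u(1-u)v(1-v)\}^L .
\]

(iii) For some $a\in(0,1)$, $\sup_x\int_0^\infty S(t|x)^{1-a}H(t|x)^{-a}dt<\infty$, where $0/0=0$.
\end{assum}

None of the constants is assumed known. Condition (ii) is nonparametric, and covers the independence, Gaussian, Frank, Gumbel and positively dependent Clayton copulas. Condition (iii) limits the censoring in the tail. Under (ii), it holds for instance for exponential margins with continuous positive rates. Conditions (i) and (iii) make $m$ continuous.

\smallskip
\textbf{The truncated mean.} For $\tau=1$, let $h_j(t|x)$ be the derivative in $t$ of $\PP(T\le t,\delta=j\mid X=x)$. Fix integers $s\ge r$ and $0\le k\le d$, and a constant $L$. Let $\cW$ be the class of functions
\[
w(y_1,y_2,x)=\omega(y_1,y_2,\Gamma'x),\qquad \|\omega\|_{C^s(\R^{2+k})}\le L,\quad \Gamma\in\R^{d\times k},\quad\|\Gamma\|\le L,
\]
such that $w(1,1,x)=1$ for all $x\in\cX$.

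\begin{assum}\label{as:fin}
The functions $q$, $h_0$, $h_1$ are $C^r$ on $[0,1]\times\cX$, with $h_1>0$ and $H(1|\cdot)>0$. For some $w_0\in\cW$,
\begin{equation}\label{weight}
p(t|x)=w_0\big(S(t|x),H(t|x),x\big)\,h_1(t|x)\qquad\text{on }[0,1]\times\cX .
\end{equation}
\end{assum}

Thus $w_0$ is the inverse of $\PP(\delta=1\mid Y=t,X=x)$, and $p\ge h_1>0$. It takes the place of the Kaplan--Meier weight.

To relate (\ref{weight}) to copulas, let $K_x(u,v)=K(u,v,\Gamma'x)$ and $H_*=\min_xH(1|x)$. Suppose that $K$ is $C^{s+1}$, with $\partial_uK>0$ and $\partial_vK>0$, for $(u,v)\in[H_*,1]^2$. Then $h_1=\partial_uK_x(S,G)\,p$, and $G$ can be solved from $K_x(S,G)=H$. This gives a $C^s$ weight on $\{H_*\le H\le S\le1\}$, which extends to the whole space. The normalization follows from $K_x(u,1)=u$. The independence, Frank and positively dependent Clayton copulas are covered. The Gaussian and Gumbel copulas are singular at $(1,1)$, and we treat them only under Assumption \ref{as:inf}.

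For any $w\in\cW$, the observable law defines a candidate $S_w$ by
\begin{equation}\label{ode}
\partial_tS_w=-w(S_w,H,x)\,h_1,\qquad S_w(0|x)=1 .
\end{equation}
This is the differential form of the copula-graphic construction of Zheng and Klein (1995). Put $p_w=-\partial_tS_w$ and $m_w=\int_0^1S_w\,dt$. The solution of (\ref{ode}) is unique, so $S_{w_0}=S$. By smooth dependence on parameters, $S_w$ and $p_w$ are bounded in $C^r$, uniformly over $\cW$.

\subsection{Changes of time scale}\label{sec:time}

We now define the perturbations. Start from a structure satisfying (\ref{sim}). Suppose that on $[0,\tau)\times\cX$
\begin{equation}\label{start}
\text{$S$ is strictly decreasing in $t$ and has continuous $x$-derivatives up to order $r$.}
\end{equation}
This is automatic under Assumption \ref{as:fin}.

Fix $C^\infty$ probability densities $b$ and $\chi$, compactly supported in $(0,1)$ and $(0,1)^d$ respectively. Fix also a $C^\infty$ function $\varphi$, compactly supported in $(0,1)^d$, such that $|\varphi|\le1$ and $\varphi(x)=x^{(2)}$ near the support of $\chi$. For a dyadic cube $Q=x_Q+[0,2^{-j}]^d\subset\cX$ of level $j$, let
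\[
\varphi_Q(x)=\varphi(2^j(x-x_Q)),\qquad \chi_Q(x)=2^{j(d-1)}\chi(2^j(x-x_Q)),
\]
and $a_Q=a_j=2^{-jr}(1+j)^{-2}$. For a closed dyadic interval $I\subset[0,\tau]$ of length $|I|\le1$, let $b_I(t)=b((t-\min I)/|I|)$ and
\[
B_I(t,x)=b_I(t)-b(t)\,\frac{\int b_I(y)p(y|x)dy}{\int b(y)p(y|x)dy}.
\]
Since $\int b_Ip=\int b_I'S$, both $B_I$ and $\partial_tB_I$ are $C^r$. Choose $A_I>0$ such that $\sum_IA_I(\|B_I\|_{C^r}+\|\partial_tB_I\|_{C^r})<\infty$. When $\tau=1$ we take $A_I=|I|^{r+3}$.

Let $\xi=(\xi_{IQ})$ be independent variables, uniform on $[-1,1]$, and put
\begin{equation}\label{psi}
\psi(t,x)=t+\varepsilon_0\sum_{I,Q}A_I\,a_Q\,\xi_{IQ}\,\varphi_Q(x)B_I(t,x).
\end{equation}
The $\varphi_Q$ of a given level have disjoint supports. Hence $\psi-t$ and $\partial_t\psi-1$ have $C^r$ norms $O(\varepsilon_0)$, uniformly in $\xi$. We take any $\varepsilon_0>0$ small enough that $|\partial_t\psi-1|\le1/2$ for all $\xi$. Then $\psi(\cdot,x)$ is an increasing bijection of $[0,\infty)$, equal to the identity after $\tau$.

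The \emph{structure $\xi$} is the law of $(X,\psi(Y,X),\psi(C,X))$. Its characteristics carry a superscript $\xi$. A property is \emph{generic} if, for every starting structure and every such $\varepsilon_0$, it holds for almost every $\xi$. Neither $\xi$ nor the starting structure is known to the statistician.

A candidate $\tilde S$ with $\tilde p=-\partial_t\tilde S$, expressed in the original time scale, has in the new scale the regression function
\begin{equation}\label{linear}
m^\xi[\tilde S](x):=\int_0^\tau\tilde S\,\partial_t\psi\,dt=\int_0^\tau\tilde S\,dt+\varepsilon_0\sum_{I,Q}A_Ia_Q\xi_{IQ}\varphi_Q(x)E_I[\tilde S](x).
\end{equation}
Here, by integration by parts,
\begin{equation}\label{EI}
E_I[\tilde S](x):=\int\tilde S\,\partial_tB_I\,dt=\int b_I\,\{\tilde p-\lambda(x)p\}\,dt,\qquad \lambda(x)=\frac{\int b\tilde p\,dt}{\int bp\,dt}.
\end{equation}
In particular $E_I[S]=0$, so the structure $\xi$ has the same $\theta_0$ and $f$ as the starting structure. It also has the same copula and the same censoring indicator. Assumptions \ref{as:inf} and \ref{as:fin} are preserved, the latter with the same $w_0$. Indeed (\ref{ode}) is invariant under a change of time, so that
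\begin{equation}\label{equiv}
S_w^\xi(\psi(t,x)|x)=S_w(t|x),\qquad m_w^\xi=m^\xi[S_w].
\end{equation}

\subsection{Estimation of the single-index parameter}\label{sec:est}

\textbf{The criterion.} We measure the departure of a bounded function $g$ from single-index form by local average derivatives. Write $\partial_i=\partial/\partial x^{(i)}$ and
\[
\Lambda_J(g,\theta)=\max_{Q\text{ of level}\le J}\ \max_{2\le i\le d}\Big|\int g\,(\partial_i-\theta^{(i)}\partial_1)\chi_Q\,dx\Big| .
\]
Each derivative is taken in a direction orthogonal to $\theta$. So $\Lambda_J(g,\theta)=0$ whenever $g$ is a function of $\theta'x$. The $L^1$ norms of the test functions are bounded by a constant $c_0\ge1$, uniformly in $Q$ and $\theta$.

\smallskip
\textbf{The estimator.} Let $\tau=1$ and $N=\lceil n^{1/(2r)}\rceil$. Divide $[0,1]\times\cX$ into $N^{d+1}$ equal cubes, and let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree less than $r$. Estimate $\mu_j=qh_j$ by the projection density estimator $\hat\mu_j$. Its coefficient on an orthonormal basis function $\phi$ is the sample mean of $\mathbf 1_{\delta=j,T\le1}\phi(T,X)$. Define $\hat q$ in the same way on $\cX$, from all the covariate values. Put
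\[
\hat h_j=\hat\mu_j/\hat q,\qquad \hat H(t|x)=1-\int_0^t(\hat h_0+\hat h_1)(y|x)\,dy .
\]
If $\inf\hat q\le0$, all the estimators may be defined arbitrarily.

Let $\hat S_w$ solve (\ref{ode}) with these estimates, and let $\hat m_w=\int_0^1\hat S_w\,dt$. Given $\beta>0$, set $J_n=\lceil(\beta/2)\log_2n\rceil$. Define $(\hat w,\hat\theta)$ as a minimizer, to within $1/n$, of
\[
(w,\theta)\longmapsto\Lambda_{J_n}(\hat m_w,\theta)\qquad\text{over }\cW\times\Theta .
\]
A measurable choice can be made from a countable dense subset.

\subsection{Estimation of the survival and regression functions}

We estimate $\PP(Y>t)$ by $\hat S_Y(t)=\int\hat S_{\hat w}(t|x)\hat q(x)dx$.

To estimate $m$ at an interior point $x_*$, we smooth along the estimated index. Let $\mathcal K$ be a smooth compactly supported kernel of order $r$. Let $\pi$ be a bounded probability density for the last $d-1$ coordinates, supported close to those of $x_*$. With $M=n^{1/(2r+1)}$, put
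\[
\hat m(x_*)=\int\vartheta_{\hat\theta}\,\hat m_{\hat w}\,dx,\qquad \vartheta_\theta(x)=M\,\mathcal K\big(M\theta'(x-x_*)\big)\,\pi(x^{(2)},\dots,x^{(d)}).
\]
The support of $\pi$ is fixed, and small enough that $\vartheta_\theta$ is supported inside $\cX$ for all $\theta\in\Theta$ and all large $n$.

\section{Identification}\label{sec:id}

In the original time scale, the set of candidates does not depend on $\xi$, while (\ref{linear}) is affine in $\xi$. To be of single-index form, a wrong candidate must therefore satisfy a separate random equation in each small cube. The next lemma compares the number of these equations with the number of candidates.

Write $\|\tilde S\|_*=\sup_x\int_0^\tau|\tilde S|\,dt$. Let $\cA$ be a set of continuous functions of $(t,x)$, bounded for this norm, whose covering numbers satisfy
\begin{equation}\label{entropy}
\log\mathcal N(\varepsilon,\cA,\|\cdot\|_*)\lesssim1+\varepsilon^{-\gamma}
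\end{equation}
for some $\gamma>0$. For a dyadic interval $I$, a dyadic cube $V$ and a number $e>0$, let $\cA(I,V,e)$ be the set of $\tilde S\in\cA$ such that, for some $x_0\in V$,
\[
|E_I[\tilde S](x_0)|\ge e,\qquad \sup_{x\in V}|E_I[\tilde S](x)-E_I[\tilde S](x_0)|\le\frac{|E_I[\tilde S](x_0)|}{2c_0}.
\]

\begin{lemma}\label{lem:key}
Let $j$ be at least the level of $V$, and let $\varepsilon=\varepsilon_0A_Ia_je/12$. Outside an event of probability at most
\begin{equation}\label{prob}
\exp\big\{c_1(1+\varepsilon^{-\gamma})-2^{jd}|V|\big\},
\end{equation}
we have $\Lambda_j(m^\xi[\tilde S],\theta)\ge\varepsilon$ for all $\tilde S\in\cA(I,V,e)$ and all $\theta\in\Theta$. Here $|V|$ is the volume of $V$, and $c_1$ does not depend on $I,V,e,j$.
\end{lemma}

\begin{proof}
Fix $\tilde S\in\cA(I,V,e)$ and $\theta$. For each of the $2^{jd}|V|$ cubes $Q\subset V$ of level $j$, put
\[
Z_Q=\int m^\xi[\tilde S]\,(\partial_2-\theta^{(2)}\partial_1)\chi_Q\,dx .
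\]
Condition on all the coordinates of $\xi$ except the $\xi_{IQ}$ for this $I$ and these cubes. By (\ref{linear}) and the disjointness of the supports, $Z_Q$ is then an affine function of $\xi_{IQ}$ alone. Its slope is
\[
\varepsilon_0A_Ia_j\int\varphi_Q\,E_I[\tilde S]\,(\partial_2-\theta^{(2)}\partial_1)\chi_Q\,dx .
\]
Scaling and integration by parts give $\int\varphi_Q(\partial_2-\theta^{(2)}\partial_1)\chi_Q=-1$. Replacing $E_I[\tilde S]$ by its value at $x_0$ changes the integral by at most $|E_I[\tilde S](x_0)|/2$. So the slope is at least $\varepsilon_0A_Ia_je/2=6\varepsilon$ in absolute value.

The events $\{|Z_Q|\le2\varepsilon\}$ are thus conditionally independent, each of probability at most $1/3$. Hence
\[
\PP\big(\max_Q|Z_Q|\le2\varepsilon\big)\le\exp(-2^{jd}|V|).
\]
Since $|\partial_t\psi|\le3/2$, the map $(\tilde S,\theta)\mapsto Z_Q$ is Lipschitz, uniformly in $\xi$ and $Q$. Take a net of $\cA(I,V,e)\times\Theta$, with centres in this set, fine enough to approximate every $Z_Q$ within $\varepsilon$. By (\ref{entropy}), the logarithm of its size can be taken at most $c_1(1+\varepsilon^{-\gamma})$. A union bound ends the proof.
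\end{proof}

If $r\gamma<d$, then (\ref{prob}) is summable in $j$ for fixed $I,V,e$, because $\varepsilon^{-\gamma}\asymp2^{jr\gamma}(1+j)^{2\gamma}$.

\begin{theorem}\label{thm:id}
Let $\tau=\infty$ and $d\ge2$. Start from any structure satisfying (\ref{sim}), (\ref{start}) and Assumption \ref{as:inf}. For almost every $\xi$, the following holds. Every structure that satisfies (\ref{sim}) and Assumption \ref{as:inf}, with its own index, link, copula and constants, and has the same observable law as the structure $\xi$, has conditional survival function $S^\xi$, index $\theta_0$ and regression function $f(\theta_0'x)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the null set.} Consider all the structures that satisfy Assumption \ref{as:inf}, but not necessarily (\ref{sim}), and have the same observable law as the starting structure. By Lemma \ref{lem:ent}, their survival functions $\tilde S$ form a countable union of bounded sets $\cA$ satisfying (\ref{entropy}) with $\gamma=1/r<d/r$.

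Apply Lemma \ref{lem:key} to each of these sets, each $I$ and $V$, and each rational $e>0$, and let $j\to\infty$. Outside a single null set, there is no $\tilde S$ in any $\cA(I,V,e)$ for which $m^\xi[\tilde S]$ is a function of $\theta'x$ with $\theta\in\Theta$. Fix $\xi$ outside this null set.

\textbf{Step 2: every wrong candidate is excluded.} Take a competing structure as in the statement, and apply the inverse of $\psi(\cdot,X)$ to both its latent times. The result is one of the structures of Step 1. Let $\tilde S$ be its conditional survival function. The regression function of the competitor is $m^\xi[\tilde S]$, which is therefore of single-index form.

Suppose that $E_I[\tilde S](x_0)\ne0$ for some $I$ and $x_0$. By continuity, $\tilde S\in\cA(I,V,e)$ for a small cube $V\ni x_0$ and a rational $e$. This contradicts Step 1, so all the $E_I[\tilde S]$ vanish.

By (\ref{EI}) and Lebesgue's differentiation theorem, $\tilde p(\cdot|x)=\lambda(x)p(\cdot|x)$ almost everywhere, for each $x$. Both are probability densities, so $\lambda=1$ and $\tilde S=S$. The competitor thus has survival function $S^\xi$. It has the same regression function, and hence the same index.
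\end{proof}

The theorem concerns the law of $Y$ given $X$. It does not claim that the law of $C$, or the whole copula, is identified.

\section{Rates of convergence}\label{sec:rate}

In this section $\tau=1$. The following assumption is needed only for the nearly parametric rate.

\begin{assum}\label{as:thick}
The starting structure satisfies at least one of the following conditions.

(a) $k=0$, and the set $\cR=\{(S(t|x),H(t|x)):t\in[0,1],\,x\in\cX\}$ is thick. That is, for some $c>0$, every disc of radius $\rho\le1$ centred in $\cR$ meets $\cR$ in area at least $c\rho^2$.

(b) $h_0$ and $h_1$ are $C^s$.
\end{assum}

Condition (a) says that the covariates make the data explore a two-dimensional part of the copula. It is unaffected by changes of time. Lemma \ref{lem:thick} derives it from a rank condition.

\subsection{The case of a known observable law}

Put $\gamma=(k+2)/s$. Let $\nu=1/s$ under Assumption \ref{as:thick}, and $\nu=1/r$ otherwise. If $r\gamma<d$, there exist $\alpha,\beta>0$ such that
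\begin{equation}\label{ab}
\alpha>1+(r+4)\nu+r\beta,\qquad d(\beta-\nu)>\gamma\alpha .
\end{equation}
It suffices to take $\beta$ large and $\alpha$ close to its lower bound.

\begin{theorem}\label{thm:stab}
Start from any structure satisfying (\ref{sim}) and Assumption \ref{as:fin}, with $(k+2)r<sd$. Let $\alpha,\beta$ satisfy (\ref{ab}). For almost every $\xi$ there is $c_\xi<\infty$ such that, for all $w\in\cW$, $\theta\in\Theta$ and integers $J\ge0$,
\begin{equation}\label{stab}
\|S_w^\xi-S^\xi\|_\infty+\|\theta-\theta_0\|\le c_\xi\big\{\Lambda_J(m_w^\xi,\theta)^{1/\alpha}+2^{-J/\beta}\big\}.
\end{equation}
In particular, $\theta_0$, $m$ and the restriction of $S^\xi$ to $[0,1]\times\cX$ are identified among the structures satisfying (\ref{sim}) and Assumption \ref{as:fin}.
\end{theorem}

\begin{proof}
Let $D_w=p_w-p$, computed from the starting structure. By (\ref{equiv}), $\|S_w^\xi-S^\xi\|_\infty\le\|D_w\|_\infty$. Lemma \ref{lem:interp} shows that $\cA=\{S_w:w\in\cW\}$ satisfies (\ref{entropy}), and that
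\begin{equation}\label{interp}
\|D_w\|_{C^1}\lesssim\|D_w\|_\infty^{1-\nu}.
\end{equation}
For $z$ an integer power of two, let $\cW_z=\{w\in\cW:z/2<\|D_w\|_\infty\le z\}$. These shells are empty for large $z$.

\textbf{Step 1: locating the discrepancy.} For $w\in\cW_z$, let
\[
\bar D=D_w-\frac{\int bD_w\,dt}{\int bp\,dt}\,p .
\]
By (\ref{EI}), $E_I[S_w]=\int b_I\bar D\,dt$. The normalization $w(1,1,x)=1$ gives $D_w(0|x)=0$, and therefore
\[
D_w(t|x)=\bar D(t|x)-\frac{\bar D(0|x)}{p(0|x)}\,p(t|x).
\]
It follows that $\|\bar D\|_\infty\gtrsim z$. Also $\|\bar D\|_{C^1}\lesssim z^{1-\nu}$ by (\ref{interp}).

Let $|\bar D|$ be maximal at $(t_0,x_0)$. We can choose a dyadic length $\ell\asymp z^\nu$, depending only on $z$, with the following property. If $I\ni t_0$ and $V\ni x_0$ have side $\ell$, then
\[
|\bar D-\bar D(t_0|x_0)|\le\|\bar D\|_\infty/(8c_0)\qquad\text{on }I\times V .
\]
Since $b_I\ge0$ and $\int b_I=\ell$, we get $|E_I[S_w](x_0)|\ge\frac78\ell\|\bar D\|_\infty$. The oscillation of $E_I[S_w]$ on $V$ is at most $\ell\|\bar D\|_\infty/(4c_0)$. Hence $\{S_w:w\in\cW_z\}$ is covered by the $\ell^{-d-1}$ sets $\cA(I,V,e)$ with $I$ and $V$ of side $\ell$, for a number $e\asymp z^{1+\nu}$ depending only on $z$.

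\textbf{Step 2: summing over the shells.} For small $z$, take $j(z)=\lceil\beta\log_2(1/z)\rceil$. This exceeds the level of $V$, since $\beta>\nu$. In Lemma \ref{lem:key} we then have
\[
\varepsilon\asymp z^{(r+3)\nu}\,z^{r\beta}j(z)^{-2}\,z^{1+\nu}\gtrsim z^\alpha,\qquad 2^{j(z)d}|V|\asymp z^{-d(\beta-\nu)} .
\]
By the second inequality in (\ref{ab}), the bounds (\ref{prob}), multiplied by $\ell^{-d-1}$, are summable over $z=2^{-i}$, $i\to\infty$. By the Borel--Cantelli lemma, almost surely, for all small enough $z$,
\[
\Lambda_{j(z)}(m_w^\xi,\theta)\gtrsim z^\alpha\qquad\text{for all }w\in\cW_z,\ \theta\in\Theta .
\]
For such a shell, either $j(z)\le J$, and then $z\lesssim\Lambda_J(m_w^\xi,\theta)^{1/\alpha}$, or $j(z)>J$, and then $z<2^{-J/\beta}$.

Finitely many nonempty shells remain. For each fixed shell, Lemma \ref{lem:key} with $j\to\infty$ almost surely gives a level at which the criterion is bounded away from zero on that shell. Since $\|D_w\|_\infty$ is bounded, smaller values of $J$ are absorbed in the constant. This bounds $\|D_w\|_\infty$ by the right-hand side of (\ref{stab}).

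\textbf{Step 3: the index.} The function $m$ is $C^1$ and nonconstant, and $\partial_im=\theta_0^{(i)}\partial_1m$. So there is a cube $Q$ with $\int\chi_Q\partial_1m\ne0$, and
\[
\int m\,(\partial_i-\theta^{(i)}\partial_1)\chi_Q=(\theta^{(i)}-\theta_0^{(i)})\int\chi_Q\,\partial_1m .
\]
For $J$ at least the level of $Q$, this gives $\|\theta-\theta_0\|\lesssim\Lambda_J(m_w^\xi,\theta)+\|D_w\|_\infty$. Since the criterion is bounded and $\alpha>1$, (\ref{stab}) follows.

Finally, a competing structure with weight $w$ and index $\theta$ has survival function $S_w^\xi$, and $\Lambda_J(m_w^\xi,\theta)=0$ for every $J$. Letting $J\to\infty$ in (\ref{stab}) proves identification.
\end{proof}

Identification is also generic in a topological sense that does not refer to (\ref{psi}). Fix a positive $w_0\in\cW$ and a nonconstant function $f(\theta_0'x)$. Let $\mathcal P$ be the set of pairs $(h_0,h_1)$ of positive $C^r$ functions such that $H(1|\cdot)>0$ and $m_{w_0}=f(\theta_0'\,\cdot)$. With the $C^r$ topology, it is an open subset of a closed subset of a Banach space, and hence a Baire space.

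\begin{corollary}
Let $(k+2)r<sd$. On a dense $G_\delta$ subset of $\mathcal P$, if $(w,\theta)\in\cW\times\Theta$ and $m_w$ is a function of $\theta'x$, then $S_w=S_{w_0}$ and $\theta=\theta_0$.
\end{corollary}

\begin{proof}
For $i\ge1$, let $O_i$ be the set of pairs such that, for some $J$,
\[
\inf_{w,\theta}\big\{\Lambda_J(m_w,\theta)+(1/i-\|S_w-S_{w_0}\|_\infty)_+\big\}>0 .
\]
By Gronwall's inequality the infimum is continuous in $(h_0,h_1)$, so $O_i$ is open. The proof of (\ref{stab}) applies to any pair in $\mathcal P$, with $S=S_{w_0}$ and $p=p_{w_0}>0$. It shows that almost every time change of this pair lies in every $O_i$. These time changes converge to the pair in $C^r$ as $\varepsilon_0\to0$, so $O_i$ is dense. The conclusion holds on $\bigcap_iO_i$.
\end{proof}

\subsection{The case of an estimated observable law}

Put $\gamma'=(k+2)/(s-1)$ and
\[
\kappa=\max\Big\{\frac14,\ \frac12-\frac{d\beta+\gamma'}4\Big\},\qquad \kappa'=\max\Big\{\frac14,\ \frac r{2r+1}-\frac{\gamma'}4\Big\}.
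\]

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem \ref{thm:stab}, let $r>d+1$. For almost every $\xi$, if the sample is drawn from the structure $\xi$, then
\begin{align*}
\|\hat\theta-\theta_0\|+\sup_{t\le1}|\hat S_Y(t)-\PP(Y>t)|&=O_P(n^{-\kappa/\alpha}),\\
\hat m(x_*)-m(x_*)&=O_P(n^{-\kappa/\alpha}+n^{-\kappa'}).
\end{align*}
For every $\eta>0$ there is $s_0=s_0(\eta,r,d)$ such that, if $s\ge s_0$, Assumption \ref{as:thick} holds and $\beta=s^{-1/2}$, these two errors are $O_P(n^{-1/2+\eta})$ and $O_P(n^{-r/(2r+1)+\eta})$ respectively.
\end{theorem}

\begin{proof}
Fix $\xi$ for which (\ref{stab}) holds, and drop the superscript.

\textbf{The index.} There are polynomially many functions $\partial_i\chi_Q$ of level at most $J_n$. They are bounded in $L^1$, and their supremum norms are $O(n^{d\beta/2})$. Lemma \ref{lem:plug} gives
\[
\sup_{w,\theta}|\Lambda_{J_n}(\hat m_w,\theta)-\Lambda_{J_n}(m_w,\theta)|=O_P(n^{-\kappa}).
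\]
Since $\Lambda_{J_n}(m_{w_0},\theta_0)=0$, it follows that $\Lambda_{J_n}(m_{\hat w},\hat\theta)=O_P(n^{-\kappa})$. Also $2^{-J_n/\beta}\le n^{-1/2}$. By (\ref{stab}),
\begin{equation}\label{first}
\|S_{\hat w}-S\|_\infty+\|\hat\theta-\theta_0\|=O_P(n^{-\kappa/\alpha}).
\end{equation}

\textbf{The survival function.} With all integrals taken over $x$, the difference $\hat S_Y(t)-\PP(Y>t)$ equals
\[
\int(S_{\hat w}-S)\hat q+\int(\hat S_{\hat w}-S_{\hat w})q+\int S(\hat q-q)+\int(\hat S_{\hat w}-S_{\hat w})(\hat q-q).
\]
The first term is bounded by (\ref{first}). The others are $O_P(n^{-\kappa})$, uniformly in $t$, by Lemma \ref{lem:plug}.

\textbf{The regression function.} The functions $\vartheta_\theta$ are bounded in $L^1$, have supremum norm $O(M)$, and are $O(M^2)$-Lipschitz in $\theta$. Applying Lemma \ref{lem:plug} on a grid of $\Theta$ of mesh $n^{-2}$, and then (\ref{first}), gives
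\[
\hat m(x_*)=\int\vartheta_{\hat\theta}\,m\,dx+O_P(n^{-\kappa'}+n^{-\kappa/\alpha}).
\]
In this integral, replace the variable $x^{(1)}$ by $y=M\hat\theta'(x-x_*)$. Since $f$ is $C^r$, the integral equals
\[
\int\mathcal K(y)f(\theta_0'x_*+y/M)\,dy+O(\|\hat\theta-\theta_0\|)=m(x_*)+O(M^{-r}+\|\hat\theta-\theta_0\|),
\]
and $M^{-r}\le n^{-\kappa'}$.

\textbf{Large $s$.} With $\nu=1/s$, the choices $\beta=s^{-1/2}$ and $\alpha=1+(r+1)s^{-1/2}$ satisfy (\ref{ab}) for large $s$, whatever $k\le d$. As $s\to\infty$, we have $\kappa/\alpha\to1/2$ and $\kappa'\to r/(2r+1)$.
\end{proof}

\section{Two examples}\label{sec:ex}

The first example shows that ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:id}, because the conclusion can fail at $\xi=0$.

\begin{proposition}\label{prop:no}
Let a structure satisfy (\ref{sim}) with $\tau=\infty$, and Assumption \ref{as:inf} with a copula $K$ not depending on $x$. Suppose that $S$ and $G$ are strictly decreasing in $t$, and that $S(t|x)$ depends on $x$ only through $\theta_0'x$. Then another structure satisfying (\ref{sim}) and Assumption \ref{as:inf} has the same observable law and a strictly smaller regression function.
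\end{proposition}

\begin{proof}
Let $U\subset(0,1)$ be a compact interval containing the support of $b$. The set of $(t,x)$ with $S(t|x)\in U$ is compact in $(0,\infty)\times\cX$. On it, $G$ takes its values in a compact subset of $(0,1)$. Choose a smooth function $g$, compactly supported in $(0,1)$ and equal to one near this subset. For small $\varepsilon>0$, define $\tilde K$ and $\tilde S$ by
\[
\tilde K(u,v)=K(u+\varepsilon b(u)g(v),v),\qquad \tilde S+\varepsilon b(\tilde S)=S .
\]
The function $\tilde K$ equals $K$ outside a compact subset of the open square, and its mixed derivative differs from that of $K$ by $O(\varepsilon)$. It is therefore a copula satisfying Assumption \ref{as:inf}(ii).

We have $\tilde S\in U$ if and only if $S\in U$. Hence, at every $(t,x)$ with $t>0$,
\[
\tilde K(\tilde S,G)=K(S,G),\qquad \partial_v\tilde K(\tilde S,G)=\partial_vK(S,G).
\]
So $(\tilde K,\tilde S,G)$ gives the same $H$ and the same $\PP(T\le t,\delta=0\mid X)=-\int_0^t\partial_vK(S,G)\,dG$. It thus has the same observable law.

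Finally, $\tilde S\le S$, with strict inequality on an interval of times for each $x$. Condition (iii) is preserved and the mean is strictly smaller. This mean is a function of $\theta_0'x$, and is nonconstant for small $\varepsilon$.
\end{proof}

The second example is explicit. It shows that identification does not require the observable law to be rough.

\begin{proposition}
Let $\tau=1$, $k=0$ and $d\ge2$. Start from a structure satisfying (\ref{sim}) and Assumption \ref{as:fin}, whose conditional law depends on $x^{(1)}$ only. With $g(t)=t(1-t)$ and small $\varepsilon>0$, apply to both latent times the change of time
\[
\psi(t,x)=t+\varepsilon g(t)\Big\{e^{tx^{(2)}}-\frac{\int_0^1g(y)e^{yx^{(2)}}p(y|x)dy}{\int_0^1g(y)p(y|x)dy}\Big\},\qquad t\le1,
\]
extended by the identity. The resulting structure satisfies (\ref{sim}) and Assumption \ref{as:fin}. Among such structures, its index and its conditional survival function on $[0,1]$ are identified.
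\end{proposition}

\begin{proof}
For $w\in\cW$, the function $S_w$ depends only on $(t,x^{(1)})$. Let $\bar D=p_w-\lambda p$, where $\lambda=\lambda(x^{(1)})$ is chosen so that $\int g\bar D\,dt=0$. After the change of time, the candidate regression function is
\[
m_w(x^{(1)})+\varepsilon\int_0^1g(t)e^{tx^{(2)}}\bar D(t|x^{(1)})\,dt .
\]
For $w=w_0$ it equals $m$. If it is a function of $\theta'x$, applying $\partial_2-\theta^{(2)}\partial_1$ gives
\[
\varepsilon\int_0^1g(t)e^{tx^{(2)}}\{t\bar D-\theta^{(2)}\partial_1\bar D\}\,dt=\theta^{(2)}\partial_1m_w(x^{(1)}).
\]
By analyticity this holds for all real $x^{(2)}$. Letting $x^{(2)}\to-\infty$ shows that both sides vanish. By uniqueness of Laplace transforms, $t\bar D=\theta^{(2)}\partial_1\bar D$.

If $\theta^{(2)}=0$, then $\bar D=0$. Otherwise $\bar D(t|x^{(1)})=e^{tx^{(1)}/\theta^{(2)}}\bar D(t|0)$. Since $\int g\bar D\,dt=0$ for all $x^{(1)}$, the same uniqueness again gives $\bar D=0$. Thus $p_w=\lambda p$, and evaluation at $t=0$ gives $\lambda=1$. Hence $S_w=S$ and $\theta=\theta_0$.
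\end{proof}

For instance, independent exponential times with rates $1+x^{(1)}$ and $1$ lead to an identified structure whose sub-densities are real-analytic on $[0,1]\times\cX$.

\section{Appendix}\label{sec:app}

We use the Kolmogorov--Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1): a bounded subset of $C^s$ on a cube of $\R^l$ has $\varepsilon$-entropy $O(\varepsilon^{-l/s})$ in the supremum norm.

\subsection{Dependence of the margin on the copula}

The first lemma is a quantitative form of the uniqueness theorem of Zheng and Klein (1995). It involves no covariates.

\begin{lemma}\label{lem:zk}
Let $(K,S,G)$ and $(\tilde K,\tilde S,\tilde G)$ have absolutely continuous copulas and continuous margins, and give the same law of $(T,\delta)$. Let $\varepsilon=\sup_A|K(A)-\tilde K(A)|$ be the total variation distance between the copulas. Then, for all $t$,
\[
\Delta(t):=K(S(t),G(t))-K(\tilde S(t),G(t))\le2\varepsilon .
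\]
\end{lemma}

\begin{proof}
If $S(t)\le\tilde S(t)$, then $\Delta(t)\le0$. If $G(t)\ge\tilde G(t)$, then at time $t$ we have $K(\tilde S,G)\ge\tilde K(\tilde S,\tilde G)-\varepsilon=H-\varepsilon$, so $\Delta(t)\le\varepsilon$.

Otherwise, let $t_0<t$ be the last time before $t$ at which one of these two inequalities holds. It exists by continuity, since both hold at time zero. Then $\Delta(t_0)\le\varepsilon$, and on $(t_0,t]$ we have $S>\tilde S$ and $G<\tilde G$.

Draw $(U,V)$ from $K$. Put $Y=\inf\{y:S(y)\le U\}$ and $C=\inf\{y:G(y)\le V\}$. Define $\tilde Y,\tilde C$ from the same $(U,V)$, using $\tilde S,\tilde G$. Ties between a lifetime and a censoring time have probability zero, because they force $(U,V)$ onto a monotone curve.

If $t_0<\tilde Y\le t$ and $\tilde Y<C$, then $V<G(\tilde Y)<\tilde G(\tilde Y)$, so $\tilde Y<\tilde C$. Similarly, $t_0<C\le t$ and $C<\tilde Y$ imply $C<Y$. Hence
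\begin{align*}
\PP(t_0<\tilde Y\wedge C\le t)&\le\PP(t_0<\tilde Y\le t,\ \tilde Y<\tilde C)+\PP(t_0<C\le t,\ C<Y)\\
&\le H(t_0)-H(t)+\varepsilon .
\end{align*}
In the last step we replaced $K$ by $\tilde K$ in the first probability and used the equality of the observable laws. The left-hand side equals $K(\tilde S(t_0),G(t_0))-K(\tilde S(t),G(t))$. Therefore $\Delta(t)\le\Delta(t_0)+\varepsilon\le2\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:ent}
Fix an observable law and $\gamma>0$. The survival functions $S$ of the structures that satisfy Assumption \ref{as:inf} and have this observable law form a countable union of $\|\cdot\|_*$-bounded sets, each satisfying (\ref{entropy}).
\end{lemma}

\begin{proof}
For each integer $L\ge2$, choose an integer $s_L>(d+2)L(L+1)/\gamma$. For an integer $L'$, consider the structures such that:
\begin{itemize}
\item the lower bound in (ii) holds with the constant $L$;
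\item the integral in (iii), with $a=1/L$, is at most $L$;
\item the density $\partial_y\partial_zK_x(\sigma(y),\sigma(z))$ has $C^{s_L}$ norm at most $L'$.
\end{itemize}
Every structure under consideration belongs to one of these classes, and within a class $\|S\|_*\le L$.

Take two members of a class, and let $\varepsilon$ be the supremum over $x$ of the total variation distance between their copulas. The integral of $\{u(1-u)\}^L$ over a subinterval of $[0,1]$ of length $y$ is at least $(y/2)(y/8)^L$. So Lemma \ref{lem:zk} gives $\{(S-\tilde S)_+G\}^{L+1}\lesssim\varepsilon$. This holds for almost every $x$, and hence for all $x$ by continuity. Since $G\ge H$,
\[
(S-\tilde S)_+\lesssim\min\{S,\ \varepsilon^{1/(L+1)}/H\}\le\varepsilon^{a/(L+1)}S^{1-a}H^{-a}.
\]
Integrating, and exchanging the two structures, we obtain
\begin{equation}\label{holder}
\|S-\tilde S\|_*\lesssim\varepsilon^{1/\{L(L+1)\}} .
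\end{equation}

The density in $(y,z)$ has logistic margins. Its mass outside $[-A,A]^2$ is thus at most $4\varepsilon$ when $A=\log(1/\varepsilon)$. Cover the restrictions of the densities to $[-A,A]^2\times\cX$ to accuracy $\varepsilon/A^2$ in the supremum norm, one unit cube at a time. This shows that the $\varepsilon$-entropy of the copulas, for total variation uniformly in $x$, is at most $\varepsilon^{-(d+2)/s_L}$ times a power of $\log(1/\varepsilon)$, for small $\varepsilon$. With (\ref{holder}) and the choice of $s_L$, this proves (\ref{entropy}).
\end{proof}

\subsection{Properties of $S_w$}

\begin{lemma}\label{lem:interp}
Under Assumption \ref{as:fin}, the set $\{S_w:w\in\cW\}$ satisfies (\ref{entropy}) with $\gamma=(k+2)/s$. Inequality (\ref{interp}) holds with $\nu=1/r$, and with $\nu=1/s$ under Assumption \ref{as:thick}.
\end{lemma}

\begin{proof}
The arguments of $\omega$ in (\ref{ode}) stay in a fixed cube. By Gronwall's inequality, $S_w$ is Lipschitz in $\Gamma$ and in $\omega$, for the supremum norm on that cube. The entropy bound follows.

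On a cube, the Landau--Kolmogorov inequality reads $\|D\|_{C^1}\lesssim\|D\|_\infty^{1-1/l}\|D\|_{C^l}^{1/l}$. The functions $D_w$ are bounded in $C^r$, and in $C^s$ under Assumption \ref{as:thick}(b). This proves (\ref{interp}) in these two cases.

Now suppose that Assumption \ref{as:thick}(a) holds, and put $v=w-w_0$, a function of two variables. Subtracting the equations (\ref{ode}) gives
\[
D_w=h_1\Big\{v(S,H)-A_w\int_0^tD_w\,dy\Big\},\qquad A_w=\int_0^1\partial_{y_1}w\big(S+u(S_w-S),H\big)\,du .
\]
The functions $A_w$ are bounded in $C^1$. Since $h_1$ is bounded away from zero, $v_*:=\sup_{\cR}|v|\lesssim\|D_w\|_\infty$. Conversely, solving this linear equation for $D_w$ gives
\[
\|D_w\|_{C^1}\lesssim\|v(S,H)\|_{C^1}\lesssim v_*+\sup_{\cR}|\nabla v| .
\]

We use the Remez inequality of Brudnyi and Ganzburg (1973) in the following form. For polynomials of bounded degree, the supremum on a disc is at most a constant times the supremum on any measurable subset occupying a given fraction of its area. Let $y\in\cR$, and let $P$ be the Taylor polynomial of $v$ at $y$ of degree $s-1$. On the part of $\cR$ within distance $\rho\le1$ of $y$, we have $|P|\lesssim v_*+\rho^s$. By thickness, the same bound holds on the whole disc. Hence $\rho|\nabla v(y)|\lesssim v_*+\rho^s$.

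Take $\rho=\min(1,v_*^{1/s})$, or let $\rho\to0$ if $v_*=0$. This gives $\sup_{\cR}|\nabla v|\lesssim v_*^{1-1/s}$, and (\ref{interp}) follows.
\end{proof}

\begin{lemma}\label{lem:thick}
Under Assumption \ref{as:fin}, write $Z=(1-S,1-H)=t\,U(t,x)$, so that $U$ is $C^r$. If $\partial_tZ,\partial_1U,\dots,\partial_dU$ span $\R^2$ at every point of $[0,1]\times\cX$, then $\cR$ is thick.
\end{lemma}

\begin{proof}
Fix $(t,x)$ and a small $\rho$. Choose $t_1\in[4\rho,1-\rho]$ within $4\rho$ of $t$. Choose $x_1$ within $\rho/t_1$ of $x$ in each coordinate, and at distance at least $\rho/t_1$ from the boundary of $\cX$. Then $|Z(t_1,x_1)-Z(t,x)|\lesssim\rho$. On the unit ball, consider the map
\[
(y,z)\longmapsto\rho^{-1}\{Z(t_1+\rho y,\ x_1+\rho z/t_1)-Z(t_1,x_1)\}.
\]
Its $C^2$ norm is uniformly bounded. Its differential at zero is $(\partial_tZ,\nabla_xU)$, which is uniformly surjective by compactness. By the inverse function theorem, its image contains a disc of fixed radius around zero. So $\cR$ contains a disc of radius $\asymp\rho$ within distance $O(\rho)$ of each of its points.
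\end{proof}

This rank condition is stable under small $C^r$ perturbations of $(p,h_0,h_1)$. It holds for conditionally independent exponential times when the ratio of their rates has a nonvanishing gradient.

\subsection{Properties of $\hat S_w$}

The last lemma is an undersmoothed plug-in expansion in the manner of Newey (1994), made uniform in $w$.

\begin{lemma}\label{lem:plug}
Let the sampled structure satisfy Assumption \ref{as:fin} with $r>d+1$. Then
\[
\|\hat q-q\|_\infty+\sup_w\|\hat S_w-S_w\|_\infty=o_P(n^{-1/4}),
\]
and $\sup_{t\le1}|\int S(\hat q-q)\,dx|=O_P((\log n/n)^{1/2})$. Let $\mathcal T_n$ be a deterministic set of polynomially many functions on $\cX$, with $\|\vartheta\|_1\lesssim1$ and $\|\vartheta\|_\infty\le M_n$ for $\vartheta\in\mathcal T_n$, where $M_n\ge1$. Then
\[
\sup_{w\in\cW,\ t\le1,\ \vartheta\in\mathcal T_n}\Big|\int\vartheta(x)(\hat S_w-S_w)(t|x)\,dx\Big|=O_P\big(\min\{n^{-1/4},\ M_n^{1/2}n^{-1/2+\gamma'/4}\}\big).
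\]
\end{lemma}

\begin{proof}
\textbf{Step 1: uniform consistency.} The projection $\Pi$ is self-adjoint, and bounded on $L^\infty$ uniformly in $N$. Taylor's formula gives $\|\Pi\mu_j-\mu_j\|_\infty\lesssim N^{-r}\le n^{-1/2}$, and likewise for $q$. Bernstein's inequality, applied to the coefficients in each cube, then yields
\[
\zeta_n:=\|\hat q-q\|_\infty+\sum_j\|\hat\mu_j-\mu_j\|_\infty=O_P\big((N^{d+1}\log n/n)^{1/2}\big).
\]
This is $o_P(n^{-1/4})$ because $r>d+1$. We work on the event $\zeta_n\le\min q/2$. There, Gronwall's inequality gives $\sup_w\|\hat S_w-S_w\|_\infty\lesssim\zeta_n$. This proves the first claim and the bound $n^{-1/4}$ in the last.

\textbf{Step 2: linearization.} Put $\Delta=\hat S_w-S_w$. With $w$ and its derivatives evaluated at $(S_w,H,x)$,
\begin{align*}
\partial_t\Delta&=-h_1\,\partial_{y_1}w\,\Delta-h_1\,\partial_{y_2}w\,(\hat H-H)-w\,(\hat h_1-h_1)+O(\zeta_n^2),\\
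\hat h_j-h_j&=\{\hat\mu_j-\mu_j-h_j(\hat q-q)\}/q+O(\zeta_n^2).
\end{align*}
Variation of constants gives, uniformly in $w$, $t$ and $x$,
\[
\Delta(t|x)=\sum_{j=0}^1\int_0^tR_{j,w}(t,y,x)(\hat\mu_j-\mu_j)(y,x)\,dy+R_{2,w}(t,x)(\hat q-q)(x)+O(\zeta_n^2).
\]
The kernels $R_{j,w}$ are deterministic and uniformly bounded. Since $s\ge2$, they are Lipschitz in $(w,\partial_{y_1}w,\partial_{y_2}w)$ for the supremum norm on a fixed cube. For this norm, $\cW$ has an $n^{-1/2}$-net whose size has logarithm $O(n^{\gamma'/2})$.

\textbf{Step 3: the linear term.} Multiply the expansion by $\vartheta$ and integrate over $x$. The projection bias and the remainder contribute $O_P(n^{-1/2})$. So does the replacement of $w$ by a point of the net in the linear term. Since $\Delta$ is uniformly Lipschitz in $t$, we may also restrict $t$ to a grid of mesh $1/n$.

What remains of the term in $\hat\mu_j$ is the centred sample mean of
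\[
\mathbf 1_{\delta=j,T\le1}\ \Pi\big[\vartheta\,R_{j,w}(t,\cdot,\cdot)\mathbf 1_{[0,t]}\big](T,X).
\]
This variable is $O(M_n)$, and its variance is $O(\|\vartheta\|_2^2)=O(M_n)$. The term in $\hat q$ has the same form. Bernstein's inequality and a union bound over the net, the grid and $\mathcal T_n$ give the order
\[
(M_nn^{\gamma'/2-1})^{1/2}+M_nn^{\gamma'/2-1}.
\]
If $M_nn^{\gamma'/2-1}\le1$, the first term dominates. Otherwise the bound of Step 1 is the smaller one. This proves the last claim. The same argument for $\int S(\hat q-q)\,dx$ needs only the grid in $t$, and gives the order $(\log n/n)^{1/2}$.
\end{proof}

\end{document}
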